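# Disclosure Detection When Some Confidential Cells Are Known: Auditing Linked Tables Through Parity and Matching

Claude

*Autonomous unpublished manuscript*

Two released tables of counts that share an attribute, such as Patient-Doctor and Doctor-Treatment, place bounds on the confidential Patient-Treatment table. This article asks what happens when the snooper also knows exact values or intervals for some confidential cells. The answer depends on the *pattern* formed by those cells together with the cell under attack. Call a set of cells in one row or one column a star. For confidential tables with at least four rows and four columns, linear programming (LP) bounds, rounded inward, are sharp for all data if and only if the pattern consists of at most two stars with no common row or column, lies in the union of a row and a column, or is a 2 × 2 block. If the pattern consists of any number of stars, no two sharing a row or column, sharp bounds can be computed in polynomial time by nonbipartite matching methods. For these patterns, the LP bounds on a cell about which nothing is known err by at most $\lfloor s/3\rfloor$, where $s$ cells are known exactly, and this error is attained. The audit is NP-hard for disjoint copies of any fixed connected shape other than a star, and also for three stars plus one cell.

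(*Confidentiality*; *Linked Tables*; *Background Knowledge*; *Linear Programming*; *General Factors*; *Jump Systems*)

## 1. Introduction

A snooper is often an insider. A patient knows her own treatments, and a billing clerk may know one count for each of many patients. A disclosure audit should account for what such a person can deduce about the remaining cells.

Dutta Chowdhury et al. (1999) audit two linked tables against a snooper with no such knowledge. Their problem splits into one transportation problem for each doctor. Their cell-maxima and cell-minima operators, the basis of *matrix comparative assignment* (MCA), then give sharp integer bounds. For a snooper who knows a confidential entry, their §7 recommends adding a constraint to the LP. Such a constraint ties the doctors together, however, and the argument for integrality no longer applies. We ask which confidential cells can be known without making the LP wrong, and which can be known without making the audit intractable.

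Earlier work treats the other extreme, a three-way table with all three two-way margins given. There a real solution need not imply an integer one (Vlach 1986, Cox 2002). Existence is NP-complete (Irving and Jerrum 1994), even when one attribute has three categories (De Loera and Onn 2004, 2006). The positive results restrict the table dimensions. Sullivant (2006) determines the dimensions for which LP upper bounds on entries are always sharp. If two dimensions are bounded, $n$-fold integer programming gives a polynomial algorithm (Hemmecke et al. 2013), which after merging categories covers any bounded number of known cells. In a related setting, Martin et al. (2007) show that background knowledge in the form of logical implications makes consistency NP-complete.

We leave all three dimensions and the number of known cells unbounded, and classify by where the known cells lie. In §3 we show that when they and the target form disjoint stars, the audit is a factor problem in a nonbipartite graph. This covers every pattern with at most one cell per patient. In §4 we find the exact worst-case error of the LP on these patterns. In §5 we list the patterns on which the LP is always exact, much as Papernov (1976) listed the demand graphs for which cuts decide multicommodity flow. In §6 we show that no connected shape other than a star can be repeated freely without making the audit NP-hard.

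The tools from matching theory are classical and are credited where used. To our knowledge, the reduction to them, the error bound, and the two classifications are new.

**An Example From Health Care Management.** Each doctor in Figure 1 sees two patients and gives two treatments. The snooper knows that P1 received T1 exactly once, P2 received T2 exactly once, and P3 received T3 exactly once. Did P4 receive T4?

**Figure 1 Released Patient-Doctor Table (the Doctor-Treatment Table Is Its Transpose, With T in Place of P)**

| | D1 | D2 | D3 | D4 |
|---|---|---|---|---|
| P1 | 1 | 1 | 0 | 0 |
| P2 | 1 | 0 | 1 | 0 |
| P3 | 0 | 1 | 1 | 1 |
| P4 | 0 | 0 | 0 | 1 |

MCA gives the interval $[0,1]$, and so does the LP with the three added constraints. Yet each of D1, D2, and D3 contributes either 0 or 2 to the sum of the three known cells, and that sum is 3. So D4 gave T3 to P3, and therefore gave T4 to P4. The LP returns integer bounds and still misses an exact disclosure.

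## 2. A Model of Partial Knowledge

The released tables are nonnegative integer matrices $A=[a_{ij}]$ and $B=[b_{jk}]$, of sizes $I\times J$ and $J\times K$, with $a_{+j}=b_{j+}=n_j$. A *database* is a nonnegative integer array $T$ with $T_{ij+}=a_{ij}$ and $T_{+jk}=b_{jk}$. Its confidential table has entries $c_{ik}=T_{i+k}$. The matrix obtained by fixing $j$ is the *slice* of doctor $j$. With no further knowledge, the sharp bounds are the MCA bounds

$$C^U_{ik}=\sum_j\min(a_{ij},b_{jk}),\qquad C^L_{ik}=\sum_j[a_{ij}+b_{jk}-n_j]^+ .$$

**Definition 1.** A *pattern* $Z$ is a set of cells of the confidential table. Each $e\in Z$ carries an interval $[\ell_e,u_e]$ with nonnegative integer endpoints, where $u_e=\infty$ is allowed. The cell is *known* if $\ell_e=u_e$, and *free* if its interval is $[0,\infty)$. A database is *consistent* if $\ell_e\le c_e\le u_e$ for all $e\in Z$.

In an *audit*, at least one consistent database exists, namely the true one. We seek the *sharp bounds*, which are the minimum and maximum of a target cell over consistent databases. **The target is always counted as part of $Z$.** The *LP* has the same constraints but allows real $T\ge0$.

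We view $Z$ as a bipartite graph whose nodes are rows and columns and whose edges are cells. Paths and components refer to this graph.

**Definition 2.** A *star* is a nonempty set of cells in one row or one column. A *star forest* is a union of stars, no two of which meet a common row or column.

All but one of our constructions use doctors of the kind in Figure 1.

**Definition 3.** Let $i\ne i'$ and $k\ne k'$. A *link* of size $M$ with ends $(i,k)$ and $(i',k')$ is a doctor with $a_{ij}=a_{i'j}=b_{jk}=b_{jk'}=M$ and no other visits. An end is *loose* if its row and column are new and are used for nothing else.

The slice of a link has a common value $\tau\in[0,M]$ at both ends, and the value $M-\tau$ at the other two corners. Those corners lie outside $Z$ if one end is loose or the ends lie in different components of $Z$.

**Observation 1** (Gale 1957). Let $a'$ and $b'$ be nonnegative margins with common total $n'$. A nonnegative matrix with these margins that vanishes on $Z$ exists if and only if

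$$\sum_{i\in I'}a'_i+\sum_{k\in K'}b'_k\le n'$$

for every nonempty rectangle $I'\times K'\subseteq Z$. For integer margins, the matrix can be taken integer.

## 3. Star Forests: Graphs and Factors

Throughout this section $Z$ is a star forest, and $S,S'$ denote its stars.

**The Slice of One Doctor.** Fix $j$. Let $\alpha_S$ be the sum of $a_{ij}$ over the rows meeting $S$, and $\beta_S$ the sum of $b_{jk}$ over the columns meeting $S$. Put

$$\mu_S=\min(\alpha_S,\beta_S),\qquad h_S=n_j-\max(\alpha_S,\beta_S)-\sum_{S'\ne S}\mu_{S'} .$$

Both $\sum_S\alpha_S$ and $\sum_S\beta_S$ are at most $n_j$, so $h_S\ge0$. Write $x(S)=\sum_{e\in S}x_e$. Call a nonnegative vector *balanced* if no entry exceeds the sum of the others. Sums of balanced vectors are balanced.

**Proposition 1.** *A vector $x\in\mathbb R^Z$ is the restriction to $Z$ of a real slice for doctor $j$ if and only if*

*(i) $0\le x_{ik}\le\min(a_{ij},b_{jk})$ for all $(i,k)\in Z$, and*

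*(ii) the vector with entries $z_S=\mu_S-x(S)$ equals $d+t$, where $d$ is balanced and $0\le t_S\le h_S$ for all $S$.*

*If $x$ is integer, then $d$, $t$, and the slice can be taken integer.*

**Proof.** Subtract $x$ from the margins of the slice. The vector $x$ and the remaining margins are nonnegative exactly when (i) holds and $z\ge0$. Each star is a rectangle, and every nonempty rectangle in $Z$ lies in one star. By Observation 1, the rest of the slice can therefore be filled in exactly when

$$\alpha_S+\beta_S-2x(S)\le n_j-x(Z)\quad\text{for all }S. \tag{1}$$

In terms of $z$, this reads

$$z_S\le h_S+\sum_{S'\ne S}z_{S'}\quad\text{for all }S. \tag{2}$$

Condition (ii) implies $z\ge0$ and (2). Conversely, suppose that $z\ge0$ satisfies (2). If $z$ is balanced, take $t=0$. Otherwise exactly one entry $z_S$ exceeds the sum of the others. Let $t_S$ be the excess and let the other entries of $t$ be zero. Then $t_S\le h_S$ and $z-t$ is balanced. All these steps preserve integrality. □

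Condition (ii) treats row stars and column stars alike. This is why a nonbipartite graph appears. The even case of the next fact is due to Hakimi (1962).

**Proposition 2.** *An integer vector is balanced if and only if it is the degree vector of a loopless multigraph, plus a 0/1 vector with either no ones or three ones. A real vector is balanced if and only if it is the degree vector of a complete graph with nonnegative edge weights.*

**Proof.** Single edges and triples of ones are balanced, which gives both "if" statements. Now let $d$ be a balanced integer vector with total $\sigma>0$.

If $\sigma$ is even, subtract 1 from the two largest entries. Every other entry is at most $\sigma/3$, hence at most $\sigma/2-1$. The result is balanced, and we use induction.

If $\sigma$ is odd, every entry is at most $(\sigma-1)/2$, so at least three are positive. Subtract 1 from the three largest, which become at most $(\sigma-3)/2$. Any other positive entry $d_S$ satisfies $\sigma\ge4d_S+1\ge2d_S+3$. The result is balanced with even total.

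The real statement follows by scaling rational vectors to even integer vectors and taking limits. □

**Graph Formulation.** We now restore the index $j$. The graph $G$ has a *cell node* for each $e\in Z$ and a *doctor node* $(j,S)$ for each doctor and star. It has two kinds of edges:

1. a *cell edge* joining $e=(i,k)\in S$ to $(j,S)$, with capacity $\min(a_{ij},b_{jk})$;
2. an *internal edge* joining $(j,S)$ to $(j,S')$ for $S\ne S'$, with unlimited capacity.

The degree of a node is the total weight of its edges. A nonnegative weighting is *admissible* if it respects the capacities, each cell node has degree in $[\ell_e,u_e]$, and each node $(j,S)$ has degree in $[\mu_{jS}-h_{jS},\mu_{jS}]$.

The graph $G^+$ has in addition one *hub* for each doctor $j$, joined to every $(j,S)$ by an edge of capacity 1. In an admissible integer weighting of $G^+$, each hub must have degree 0, 2, or 3. This device comes from the problem of partitioning a graph into edges and triangles (see Kobayashi 2022, §1.1).

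**Proposition 3.** *Vectors $x^1,\dots,x^J$ are the restrictions to $Z$ of the slices of an LP solution if and only if they are the cell-edge weights of an admissible weighting of $G$. The same holds for consistent databases and admissible integer weightings of $G^+$.*

**Proof.** The degree of cell node $e$ is $\sum_jx^j_e=c_e$, and the capacities express Proposition 1(i). By Proposition 2, the internal edges of doctor $j$ can contribute to that doctor's nodes exactly the balanced vectors $d$. In the integer case, the same is true of the internal and hub edges together. The degree of $(j,S)$ is $x^j(S)+d_S$. It lies in the prescribed interval exactly when $t_S=\mu_{jS}-x^j(S)-d_S$ lies in $[0,h_{jS}]$, which is Proposition 1(ii). □

**The General Factor Algorithm.** In the *general factor problem*, each node of a graph has a set of allowed degrees, and we seek a subgraph that meets them. Cornuéjols (1988) solves it in polynomial time provided that no set skips two consecutive integers between its smallest and largest elements. Intervals and $\{0,2,3\}$ qualify. Parallel edges may be used, since each can be subdivided by a node with allowed degrees $\{0,2\}$.

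Replacing capacities by parallel edges would take time polynomial in the counts themselves. To handle large counts, we adapt the proximity argument of Cook et al. (1986). Let $m$ be the number of edges of $G^+$ plus the number of nodes of $G$.

**Algorithm GF.**

1. Find an admissible weighting $\xi$ of $G$ by linear programming. If there is none, report that no consistent database exists.
2. Restrict each edge of $G$ to the integers that respect its bounds and lie within $2m$ of its weight in $\xi$. Fix the smallest such integer as a base weight, shift the allowed degrees accordingly, and represent the rest of the range by at most $4m$ parallel edges.
3. Add the hubs and solve the general factor problem. If it has no solution, report that no consistent database exists.
4. Complete each slice from its cell-edge weights by a network flow.

**Proposition 4.** *For star forests, Algorithm GF finds a consistent database or correctly reports that none exists. Its running time is polynomial in the binary length of the input.*

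**Proof.** The time bound is immediate. We must show that Step 2 preserves solvability.

Extend $\xi$ by zero on the hub edges. Regard each hub edge as a half-edge, with only its doctor end. Give every node of $G$ one more half-edge, whose weight is minus the degree of that node. A weighting is now a vector with $m$ coordinates that sums to zero at every node of $G$. Apart from the hub degrees, all remaining constraints are bounds on single coordinates.

Let $\eta$ be an admissible integer weighting of $G^+$ nearest to $\xi$ in the $\ell_1$ norm, and put $\delta=\eta-\xi$. We claim that

$$\delta=\sum_{r=1}^{m'}\lambda_rg_r,\qquad m'\le m,\quad\lambda_r>0,$$

where each $g_r$ sums to zero at every node of $G$, has entries in $\{0,\pm1,\pm2\}$, and has the sign of $\delta$ wherever it is nonzero.

Suppose $\delta\ne0$. Walk along edges on which $\delta$ is alternately positive and negative, starting from a half-edge in the support of $\delta$ if there is one. The zero sums allow the walk to continue at each node. Stop on reaching a half-edge, or on being about to repeat an edge in the same direction. In the second case keep only the closed part. Each edge is used at most twice, so the signed incidence vector $g$ of the walk has the required properties. Subtract from $\delta$ the largest multiple of $g$ that reverses no sign. The support shrinks, and repeating this proves the claim.

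Suppose some $\lambda_r>1$. Since $|\delta|\le1$ on hub edges, $g_r$ vanishes on them. The integer vector $\eta-g_r$ lies between $\xi$ and $\eta$ in every coordinate and has the same hub degrees as $\eta$. It is therefore admissible and nearer to $\xi$, a contradiction. Thus every $\lambda_r\le1$, and $\|\delta\|_\infty\le2m$. □

**Linear Combinations.** A *step* from $y$ toward $y'$ changes one coordinate of $y$ by 1 so as to reduce the distance to $y'$. A nonempty set $F$ of integer vectors is a *jump system* if, for all $y,y'\in F$, every step from $y$ toward $y'$ either lands in $F$ or can be followed by a second step toward $y'$ that does. We use three facts from Bouchet and Cunningham (1995).

- The degree vectors of the subgraphs of a multigraph form a jump system.
- Jump systems are preserved by sums, coordinate projections, and nonempty intersections with boxes.
- A linear function $w$ is maximized on a finite jump system greedily. Take the coordinates in decreasing order of $|w_e|$, and fix each at its largest remaining value if $w_e>0$ and at its smallest if $w_e<0$.

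**Proposition 5.** *In an audit whose pattern is a star forest, the vectors $(c_e)_{e\in Z}$ of consistent databases form a jump system. Sharp bounds on any cell of $Z$, or on any rational linear combination of cells of $Z$, can be computed in polynomial time.*

**Proof.** Represent the capacities of $G^+$ by parallel edges, using $n_j$ copies for an internal edge. To the system of degree vectors, add the jump system $\{0,-2,-3\}$ in each hub coordinate. Intersect with the box that sets the hub coordinates to zero and imposes the other degree bounds. Then project onto the cell nodes. By Proposition 3, this is the required set.

Each greedy step is a binary search on the interval of one cell, using Algorithm GF. □

## 4. The Error of the Linear Program

On a star forest, the LP works with $G$ and permits fractional weights. The resulting vertices have the familiar form found by Balinski (1965) for matchings. We treat the node of a free cell as unconstrained, and call a constrained node *tight* if its degree equals one of its bounds.

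**Observation 2.** At a vertex of the polytope of admissible weightings of $G$, the noninteger edges form node-disjoint odd cycles. Their weights lie in $\mathbb Z+\frac12$, and all their nodes are tight.

**Proof.** Let $E$ be the set of noninteger edges and $V$ the set of tight nodes that meet $E$. At a vertex, the incidence vectors of $E$, restricted to $V$, are linearly independent. Hence $|E|\le|V|$. Each node of $V$ has integer degree, so it meets at least two edges of $E$. Counting ends shows that $E$ is 2-regular with all its ends in $V$. Independence excludes even cycles. Consecutive weights on an odd cycle have integer sums, so all lie in $\mathbb Z+\frac12$. □

**Proposition 6.** *Consider an audit whose pattern is a star forest with $s$ known cells and any number of other intervals. Let $w$ be an integer vector supported on the free cells. The LP bounds on $\sum_ew_ec_e$ are integers, and each differs from the corresponding sharp bound by at most $\lfloor s/3\rfloor\max_e|w_e|$.*

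*For every $s$, there is such an audit in which the LP lower bound on one free cell errs by exactly $\lfloor s/3\rfloor$.*

**Proof.** It suffices to treat the maximum. Take an optimal vertex of the polytope in Observation 2. No free cell lies on a fractional cycle, so the LP optimum is an integer.

Adding and subtracting $\frac12$ alternately around an odd cycle makes it integer. This can be done so that the degree of any one chosen node changes by 1, in either direction, while all other degrees stay fixed. Capacities remain satisfied because they are integers. We treat each cycle according to the first case that applies.

*Case 1: it contains a cell with $\ell_e<u_e$.* Round at that cell, in the direction that stays within its interval.

*Case 2: it contains at least three cells.* These are all known. Round at one of them, violating its constraint by 1. The cycles are disjoint, so this happens at most $\lfloor s/3\rfloor$ times.

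*Case 3: it contains no cell.* Only internal edges are involved, and we leave them alone.

*Case 4: it contains one or two cells.* A cell has only one edge to the nodes of each doctor, and different doctors are connected only through cells. So the cycle has two cells $e\in S$ and $e'\in S'$, joined by paths through two different doctors. If $S=S'$, both paths would have length 2, so $S\ne S'$. One path has odd length. Round it alternately, raising both end edges by $\frac12$. On the other path, through doctor $j$ say, lower both end edges by $\frac12$, and add $\frac12$ to the internal edge joining $(j,S)$ and $(j,S')$. No degree changes.

All cell edges are now integer, and all doctor nodes still meet their bounds. By Proposition 1, the cell-edge weights extend to a database. Its vector $y$ of values on $Z$ attains the LP optimum and violates the intervals by at most $\lfloor s/3\rfloor$ in total.

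Let $F$ be the set of vectors on $Z$ of all databases, consistent or not. Proposition 5, applied with every cell free, shows that $F$ is a jump system. Let $y^*\in F$ come from a consistent database. While $y$ violates an interval, step toward $y^*$ in a violated coordinate. If necessary, take a second step toward $y^*$ to return to $F$.

The first step lowers the total violation by 1 and leaves the objective unchanged. The second does not raise the violation, and changes the objective by at most $\max_e|w_e|$. After at most $\lfloor s/3\rfloor$ rounds, we reach the vector of a consistent database. This proves the bound.

For tightness, take a graph consisting of a node 0 and $\lfloor s/3\rfloor$ disjoint triangles, each joined to node 0 by one edge. Create a patient and a treatment for each node. For each edge $vv'$, create a link of size 1 between $(v,v)$ and $(v',v')$. Let $c_{vv}=1$ be known for all $v\ne0$, and add known zero cells in new rows and columns to bring the count to $s$.

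As in Figure 1, parity forces every joining edge to have value 1, and this is feasible. Hence $c_{00}=\lfloor s/3\rfloor$. The LP can instead put $\frac12$ on every triangle edge, giving $c_{00}=0$. □

Thus, on a star forest, the LP can misjudge a free cell only if at least three cells are known *exactly*.

No small LP describes the consistent tables in general. Apply the link construction to the complete graph on an even number $s$ of nodes, with every diagonal cell known to be 1. The convex hull of the consistent confidential tables is then affinely isomorphic to the perfect matching polytope. Any linear description of that polytope, even with extra variables, needs $2^{\Omega(s)}$ inequalities (Rothvoss 2017).

## 5. Patterns for Which the Linear Program Is Exact

We now allow arbitrary patterns, and arbitrary intervals on the target as well.

**Proposition 7.** *Let $Z$ be a pattern in a table with $I,K\ge4$. The following are equivalent.*

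*(a) For all $J$, $A$, $B$, and intervals on $Z$, feasibility of the LP implies that a consistent database exists.*

*(b) In every audit with pattern $Z$, the LP bounds on each cell of $Z$, rounded inward, are sharp.*

*(c) $Z$ contains neither three cells in distinct rows and distinct columns, nor a path of four cells.*

*(d) $Z$ is a star forest with at most two stars, or lies in the union of one row and one column, or is a $2\times2$ block.*

*The implications (c) ⇒ (d) ⇒ (a) ⇒ (b) hold for all $I$ and $K$.*

**Proof.** *(a) ⇒ (b).* Any integer between the LP bounds can be imposed as the value of the cell, and the LP remains feasible.

*(b) ⇒ (c).* In both of the following examples, the cells of $Z$ not mentioned are free.

Suppose $Z$ contains $(1,1)$, $(2,2)$, and $(3,3)$. Join each pair by a link of size 1, and let $c_{11}=c_{22}=1$. The two links at $(3,3)$ then have a common value $\tau\in[0,1]$, so $c_{33}=2\tau$.

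Suppose $Z$ contains a path of four cells. After relabeling and possibly transposing, it is $(1,1),(1,2),(2,2),(2,3)$. Use four doctors with unit margins on the following rows and columns:

$$\{1,3\}\times\{1,2\},\quad\{1,2\}\times\{2,4\},\quad\{2,3\}\times\{2,3\},\quad\{1,2\}\times\{1,3\}.$$

Their slices have parameters $\tau_1,\dots,\tau_4\in[0,1]$, with

$$c_{12}=1-\tau_1+\tau_2,\quad c_{22}=1-\tau_2+\tau_3,\quad c_{23}=1-\tau_3+\tau_4,\quad c_{11}=\tau_1+\tau_4 .$$

Let the first three cells be known to equal 1. All parameters then have a common value $\tau$, so $c_{11}=2\tau$.

In either example, give the last cell the interval $[1,2]$. Its LP lower bound is 1 and its sharp lower bound is 2.

*(c) ⇒ (d).* A star forest satisfying (c) has at most two stars. Otherwise, some component contains a path of three cells. The end cells of that path share no row or column, so there is no other component.

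If the component has a cycle, the cycle has length four, and any further cell would create a path of four cells. So $Z$ is a block. If the component is a tree, its longest path has three cells. Every cell then lies in the row or column of the middle cell of that path.

*(d) ⇒ (a), two stars.* Put the cells of $S$ and the nodes $(j,S')$ in one class, and all other nodes in another. This shows that $G$ is bipartite, as it also is with one star. By Observation 2 its polytope has integer vertices, and Proposition 3 applies.

*(d) ⇒ (a), row $p$ and column $q$.* Keep only the variables $T_{pjk}$, $T_{ijq}$, $c_{pk}$, and $c_{iq}$. Impose the intervals, the bounds $0\le T_{pjk}\le b_{jk}$ and $0\le T_{ijq}\le a_{ij}$, and the equations

$$\sum_kT_{pjk}=a_{pj},\qquad-\sum_iT_{ijq}=-b_{jq}\qquad\text{for all }j,$$

$$c_{pk}-\sum_jT_{pjk}=0\quad(k\ne q),\qquad\sum_jT_{ijq}-c_{iq}=0\quad(i\ne p),$$

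$$-\sum_kc_{pk}=-a_{p+},\qquad\sum_ic_{iq}=b_{+q}.$$

These imply $c_{pq}=\sum_jT_{pjq}$. Each variable occurs once with coefficient $+1$ and once with coefficient $-1$. The system is therefore a network flow problem, and a real solution yields an integer one. In each slice, the part outside row $p$ and column $q$ is left with nonnegative integer margins of equal total. It can be filled in without affecting $Z$.

*(d) ⇒ (a), a block.* We may assume that every $u_e$ is finite, since no cell exceeds the total number of visits. At each of the four cells, attach a link of size $u_e-\ell_e$ whose other end is loose, and require $c_e=u_e$. This changes neither real nor integer feasibility.

Merge all patients outside the block into one, and do the same for treatments. The four values and the margins now determine the whole $3\times3$ confidential table. The LP solution thus becomes a nonnegative real $3\times J'\times3$ array, where $J'$ counts the doctors, and all three of its two-way margins are integer.

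These margins also belong to a signed integer array. To see this, subtract multiples of the arrays $(\mathbf e_i-\mathbf e_1)\otimes(\mathbf e_j-\mathbf e_1)\otimes(\mathbf e_k-\mathbf e_1)$, which have zero margins, until all entries with $i,j,k\ge2$ vanish. Every remaining entry is an integer combination of margins.

Sullivant (2006, Proposition 5.8) shows that for this format the convex hull of the margins of single records is compressed. In particular, it has a triangulation that is unimodular with respect to the lattice those margins generate. Hence margins that belong both to a nonnegative real array and to a signed integer array belong to a nonnegative integer array.

Finally, in each slice, split the merged row and column according to their original margins, and discard the added links. □

**Corollary 1.** *Suppose the target is free and the snooper has information on at most two other cells. Wherever these cells lie, the LP bounds rounded inward are sharp. With three known cells this can fail.*

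**Proof.** A pattern of at most three cells either satisfies (c) or is a star forest. Apply Proposition 7 or Proposition 6, respectively. Figure 1 shows the failure. □

**A Formula for One Known Cell.** In the case raised by Dutta Chowdhury et al., no LP is needed. For cells $e=(i,k)$ and $f=(p,q)$, define

$$D(e,f)=\sum_j\min(a_{ij},\,b_{jk},\,n_j-a_{pj}-b_{jq}).$$

**Corollary 2.** *Suppose the snooper knows only that $c_f=v$. If $e$ and $f$ share no row or column, the sharp bounds are*

$$\max\{C^L_e,\ v-D(f,e)\}\le c_e\le\min\{C^U_e,\ v+D(e,f)\}.$$

*If they share a row or column, let $\bar C^L$ and $\bar C^U$ be the MCA bounds for the cell obtained by merging them. The sharp bounds are then*

$$\max\{C^L_e,\ \bar C^L-v\}\le c_e\le\min\{C^U_e,\ \bar C^U-v\}.$$

**Proof.** In the first case, (1) shows that the real pairs $(x_e,x_f)$ available to doctor $j$ form the box of Proposition 1(i), cut by

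$$a_{ij}+b_{jk}-n_j\le x_e-x_f\le n_j-a_{pj}-b_{jq}.$$

The maximum of $x_e-x_f$ on this polygon is the $j$th term of $D(e,f)$, and the maximum of $x_f-x_e$ is the $j$th term of $D(f,e)$.

All these polygons, including degenerate ones, have their sides in the same three directions. So does their sum, which is therefore described by the summed extreme values of $x_e$, $x_f$, and $x_e-x_f$. Setting $c_f=v$ gives the stated interval as the LP interval. It is sharp by Proposition 7.

The second case is the same, with $x_e+x_f$ in place of $x_e-x_f$. □

For the tables in Figure 2 of Dutta Chowdhury et al., take $e=(\mathrm{P1},\mathrm{T2})$ and $f=(\mathrm{P3},\mathrm{T1})$. Then $D(e,f)=14$ and $D(f,e)=-7$. Learning that $c_f=9$ narrows the interval for $c_e$ from $[7,20]$ to $[16,20]$.

## 6. Patterns for Which the Audit Is Hard

A positive lower bound reveals that a patient received a treatment. We show that detecting this is hard even for an administrator who holds the true database. The first construction simulates linear systems, in the spirit of De Loera and Onn (2006), but uses only copies of one fixed shape.

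**Proposition 8.** *Fix a connected pattern $H$ that is not a star. Consider audits in which $Z$ consists of copies of $H$ on disjoint rows and columns, the target is free, and all other cells of $Z$ are known.*

*(a) Deciding whether the target can be zero is NP-complete, even if a consistent database is supplied and every doctor has two visits.*

*(b) For each $r\ge1$, there is such an audit with $O(r)$ known cells in which the target must equal $2^r$, while its LP interval is $[0,2^r]$.*

**Proof.** The pattern $H$ contains a path $e_1=(i,k)$, $e_2=(i,k')$, $e_3=(i',k')$. We turn a copy of $H$ into a *splitter* of size $M$.

Join $e_1$ and $e_3$ by a link of size $M$ and value $\tau$. This also adds $M-\tau$ to $e_2$. Attach one further link of size $M$ to each of the three cells, with its other end loose or in another copy of $H$. Let all three cells be known to equal $M$. The further link at $e_2$ must then have value $\tau$, and those at $e_1$ and $e_3$ must have value $M-\tau$. So an input $\tau$ produces two outputs $M-\tau$.

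If the fourth corner $(i',k)$ belongs to $H$, attach to it a link of size $M$ whose other end is loose, and let it be known to equal $M$. This imposes no condition on $\tau$.

Now take any system with variables $0\le y\le M_y$ in which each equation sets a sum of terms $y$ or $M_y-y$ equal to a constant. Repeated terms are allowed. Represent $y$ by a link of size $M_y$ with one loose end. Feed it into a chain of $2\rho$ splitters, each using one output of the preceding one. This leaves at least $\rho$ outputs equal to $y$ and $\rho$ outputs equal to $M_y-y$. Take $\rho$ to be the number of uses of $y$.

Give each equation its own copy of $H$. End the links for its terms in one cell of that copy, whose known value is the constant. The target lies in one more copy and receives a link carrying a chosen variable. Unused outputs have loose ends. All remaining cells of $Z$ receive no visits and are known to be zero.

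Integer solutions of the system now correspond to consistent databases, and real solutions to LP solutions. The number of copies is linear in the number of terms.

For (a), membership in NP is clear. We reduce from Exact Cover (Karp 1972). Use a 0/1 variable $y_X$ for each set $X$, and a 0/1 target variable $y_0$. For each element $v$, impose

$$y_0+\sum_{X\ni v}y_X=1 .$$

Taking $y_0=1$ and all $y_X=0$ supplies a consistent database. The target can be zero exactly when an exact cover exists. All links have size 1.

For (b), use variables $y\in[0,1]$ and $y_t\in[0,2^t]$ for $0\le t\le r$, with target $y_r$. Impose

$$2y+y_0=1,\qquad 2y_{t-1}+(2^t-y_t)=2^t\quad(1\le t\le r).$$

Then $y_r=2^ry_0$. Over the integers $y_0=1$, while over the reals $y_0$ ranges over $[0,1]$. □

**Corollary 3.** *Fix any family of connected shapes, and consider audits in which every component of the pattern is a copy of one of them. Sharp bounds can be computed in polynomial time if all the shapes are stars, and computing them is NP-hard otherwise. In particular, the problem is polynomial with at most one cell per patient, and NP-hard with at most two cells per patient and per treatment.*

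**Proof.** Combine Propositions 5 and 8. For the last claim, take $H$ to be a path of three cells. □

The requirement that the target belong to the star forest cannot be dropped.

**Proposition 9.** *Deciding whether a free target can be zero is NP-complete when the other cells of $Z$ are known and form a star forest with three stars. This holds even if a consistent database is supplied.*

**Proof.** We reduce from Three-Dimensional Matching (Karp 1972). We are given disjoint sets $X,Y,W$ of size $r$ and a family of triples in $X\times Y\times W$. We may assume that every element lies in some triple.

The patients are $p_0$, $p_1$, and the elements of $Y$. The treatments are $k_0$ and the elements of $X$ and $W$. Associate with the elements $x$, $y$, and $w$ the cells

$$(p_0,x),\qquad(y,k_0),\qquad(p_1,w).$$

These cells form three disjoint stars. Each is known to equal the number of triples containing its element, minus one. The target is $(p_0,k_0)$.

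For each triple $(x,y,w)$, create a doctor who sees $p_0,y,p_1$ once each and gives $x,k_0,w$ once each. In these orders, the slice is a permutation of $\{1,2,3\}$. Its fixed points contribute to the known cells, and it contributes to the target exactly when it sends 1 to 2. The known values say that each element has its position moved by exactly one doctor.

Suppose the target is zero. Then no doctor uses the transposition $(12)$. Let $r_{13}$ and $r_{23}$ count the other transpositions, and let $r_3$ count the 3-cycles. Counting moved elements of $X$, $Y$, and $W$ gives

$$r_{13}+r_3=r,\qquad r_{23}+r_3=r,\qquad r_{13}+r_{23}+r_3=r .$$

Hence $r_{13}=r_{23}=0$, and the 3-cycles form a perfect matching. Conversely, given a perfect matching, use on its triples the 3-cycle that sends 1 to 3, and use the identity elsewhere. The target is then zero.

To supply a consistent database, run Algorithm GF on the three stars. If it finds none, no perfect matching exists. In that case output a fixed negative instance, in which the only visit falls in the target cell and the three stars are known to be zero. □

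## 7. The Relative Merits of MCA, LP, and Matching

Figure 2 collects the results. Each method has a range in which it is sufficient.

**Figure 2 Auditing a Free Target Cell**

| Pattern, including the target | Method for sharp bounds | Error of the LP |
|---|---|---|
| Target alone | MCA | None |
| Target and one known cell | Corollary 2 | None |
| Two disjoint stars, a row and a column, or a $2\times2$ block | LP, rounded inward | None after rounding |
| Star forest with $s$ known cells | Algorithm GF | At most $\lfloor s/3\rfloor$, attained |
| Copies of a fixed connected non-star shape, $s$ known cells | NP-hard | Can be $2^{\Omega(s)}$ |

The LP error is always in the unsafe direction, since the LP interval contains the true one. On a star forest, Proposition 6 lets the administrator compensate. Moving each LP bound inward by $\lfloor s/3\rfloor$ gives an upper estimate of the sharp lower bound and a lower estimate of the sharp upper bound. Algorithm GF is needed only when these estimates leave the decision open.

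Integer LP output is no evidence of sharpness. For a free target in a star forest, the LP bounds are integers even when they are wrong.

## 8. Conclusions

Knowledge of confidential cells couples the transportation problems that underlie MCA. We have determined the patterns on which linear programming remains exact. On star forests the audit becomes a general factor problem, which is solvable in polynomial time and on which the LP loses at most one unit for every three known cells. Repeating any other connected shape makes the audit NP-hard.

Two limitations remain. The released tables were assumed to be exact, so rounded or suppressed releases need separate treatment. Corollary 3 also classifies families by their permitted components, and so does not settle every infinite family of patterns. One case it leaves open is a star forest together with a single component of bounded size.

## References

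Balinski, M. L. 1965. Integer programming: Methods, uses, computation. *Management Sci.* **12** 253–313.

Bouchet, A., W. H. Cunningham. 1995. Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM J. Discrete Math.* **8** 17–32.

Cook, W., A. M. H. Gerards, A. Schrijver, É. Tardos. 1986. Sensitivity theorems in integer linear programming. *Math. Programming* **34** 251–264.

Cornuéjols, G. 1988. General factors of graphs. *J. Combin. Theory Ser. B* **45** 185–198.

Cox, L. H. 2002. Bounds on entries in 3-dimensional contingency tables subject to given marginal totals. J. Domingo-Ferrer, ed. *Inference Control in Statistical Databases*. LNCS 2316, Springer, Berlin 21–33.

De Loera, J. A., S. Onn. 2004. The complexity of three-way statistical tables. *SIAM J. Comput.* **33** 819–836.

——, ——. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* **17** 806–821.

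Dutta Chowdhury, S., G. T. Duncan, R. Krishnan, S. F. Roehrig, S. Mukherjee. 1999. Disclosure detection in multivariate categorical databases: Auditing confidentiality protection through two new matrix operators. *Management Sci.* **45** 1710–1723.

Gale, D. 1957. A theorem on flows in networks. *Pacific J. Math.* **7** 1073–1082.

Hakimi, S. L. 1962. On realizability of a set of integers as degrees of the vertices of a linear graph. I. *J. SIAM* **10** 496–506.

Hemmecke, R., S. Onn, L. Romanchuk. 2013. $n$-fold integer programming in cubic time. *Math. Programming* **137** 325–341.

Irving, R. W., M. R. Jerrum. 1994. Three-dimensional statistical data security problems. *SIAM J. Comput.* **23** 170–184.

Karp, R. M. 1972. Reducibility among combinatorial problems. R. E. Miller, J. W. Thatcher, eds. *Complexity of Computer Computations*. Plenum, New York 85–103.

Kobayashi, Y. 2022. Optimal general factor problem and jump system intersection. arXiv:2209.00779.

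Martin, D. J., D. Kifer, A. Machanavajjhala, J. Gehrke, J. Y. Halpern. 2007. Worst-case background knowledge for privacy-preserving data publishing. *Proc. 23rd IEEE Internat. Conf. Data Engrg.* 126–135.

Papernov, B. A. 1976. Feasibility of multicommodity flows (in Russian). *Studies in Discrete Optimization*. Nauka, Moscow 230–261.

Rothvoss, T. 2017. The matching polytope has exponential extension complexity. *J. ACM* **64**(6) Article 41.

Sullivant, S. 2006. Compressed polytopes and statistical disclosure limitation. *Tohoku Math. J.* **58** 433–445. Numbering as in arXiv:math/0412535.

Vlach, M. 1986. Conditions for the existence of solutions of the three-dimensional planar transportation problem. *Discrete Appl. Math.* **13** 61–78.
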